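# The logic of inconsistent knowledge under constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conclusions can be drawn from inconsistent premisses by selecting consistent subsets. The selection can be steered by a reliability relation, as in the logics of Brewka and Roos, or by Poole's constraints, which take part in consistency tests but not in deductions. With constraints, the sceptical consequence relation is known to be cumulative, but it need not be preferential. This paper determines its logic, for evidence consisting of one sentence and for theories that may use auxiliary symbols. The definable relations are exactly those closed under a new system **Q**, which lies strictly between the systems **CL** and **P** of Kraus, Lehmann and Magidor. No finite set of universal postulates characterizes **Q**, yet its propositional derivability problem is coNP-complete. Constraints can be replaced by a reliability relation, possibly on other premisses, exactly when the rule Or holds and consistency is preserved. Finally, for a first order language with a finite signature and without equality, the relations definable by finitely many ranked premisses with free variables are characterized. In particular, every arithmetical preferential relation that preserves consistency is definable in this way without constraints.

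## 1 Introduction

An agent whose premisses contradict each other must decide which of them to keep. It may know that some premisses are more reliable than others. It may also want certain possibilities to remain open, without asserting that they are the case. Knowledge of the first kind is described by a reliability relation [3, 15]. Knowledge of the second kind is described by *constraints* [13].

Roos [15] places reasoning with a reliability relation in system **P** of Kraus, Lehmann and Magidor [10]. He asks whether a reliability relation can do the work of constraints, and gives an example in which no ordering of the given premisses does. Constraints also arise within his own logic: his proposal for contracting a belief $\varphi$ has the effect of the constraint $\neg\varphi$.

This raises the question of which logic is obtained when constraints are allowed. Makinson showed that Poole's systems satisfy the cumulative rules and Loop, and that they can violate Or [7, 12]. I know of no earlier complete description.

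A complete description is given here. It needs two new rules, and it is the same with or without a reliability relation. The proof also settles a question suggested by the conclusions of [15]: which consequence relations can be obtained from finitely many ranked premisses containing free variables? This is answered for first order languages with a finite signature and without equality.

Throughout, inference is sceptical, the evidence is a single sentence, and a theory may use symbols outside the language of evidence and conclusions. The proofs are in the appendix.

## 2 Basic concepts

Let $L$ be the set of sentences of a classical propositional or first order language, with consequence relation $\vdash$. Its interpretations are called *worlds*. $L$ is called *finite* if it is propositional and has finitely many atoms.

A *conditional* is a pair $(\alpha,\beta)$ of sentences of $L$, also written $\alpha\mid\!\sim\beta$. A *relation* is a set of conditionals. It *preserves consistency* if it contains $\alpha\mid\!\sim\bot$ only for inconsistent $\alpha$. For a finite set $\Delta$ of conditionals, put

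$$\mathit{ant}(\Delta)=\bigvee_{(\varphi,\psi)\in\Delta}\varphi,\qquad \mathit{mat}(\Delta)=\bigwedge_{(\varphi,\psi)\in\Delta}(\varphi\to\psi).$$

The empty disjunction is $\bot$ and the empty conjunction is $\top$.

**Definition 1.** A *theory* is a triple $\langle\Sigma,\prec,K\rangle$. The *premisses* $\Sigma$ and the *constraints* $K$ are sets of sentences in an extension of $L$ by new symbols. The *reliability relation* $\prec$ is a strict partial order on $\Sigma$, without an infinite sequence of increasingly reliable premisses. If $\prec$ is empty, the theory is a *Poole system*.

The reliability theories of [15] are the finite theories without constraints.

**Definition 2.** An *enumeration* is a well-ordering of $\Sigma$ in which more reliable premisses come first. Let $K\cup\{\alpha\}$ be consistent. Go through an enumeration, accepting each premiss that is consistent with $K$, $\alpha$ and the premisses already accepted. The set of accepted premisses is a *scenario* for $\alpha$. If $K\cup\{\alpha\}$ is inconsistent, there is no scenario.

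The relation on $L$ *defined* by the theory is:

$$\alpha\mid\!\sim\beta\quad\text{if and only if}\quad D\cup\{\alpha\}\vdash\beta\ \text{ for every scenario }D\text{ for }\alpha.$$

Note that $K$ is not used in deriving $\beta$. By compactness, each scenario is consistent with $K\cup\{\alpha\}$. Hence $\alpha\mid\!\sim\bot$ holds exactly when $K\cup\{\alpha\}$ is inconsistent. In a Poole system, the scenarios are the maximal subsets of $\Sigma$ consistent with $K\cup\{\alpha\}$. Background facts can be included by listing them both as constraints and as most reliable premisses.

**Example 3.** Take the Poole system with

$$\Sigma=\{s\wedge(p\to r),\ \neg s\wedge(q\to r)\},\qquad K=\{p\to s,\ q\to\neg s\}.$$

Evidence $p$ selects the first premiss and evidence $q$ selects the second. So $p\mid\!\sim r$ and $q\mid\!\sim r$. Evidence $p\vee q$ allows either choice, and neither yields $r$. Thus the rule

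> **Or:** from $\alpha\mid\!\sim\gamma$ and $\beta\mid\!\sim\gamma$ infer $\alpha\vee\beta\mid\!\sim\gamma$

fails.

## 3 Characterizing the consequence relations

Two parts of reasoning by cases survive. Firstly, a scenario for $\alpha\vee\beta$ is a scenario for one of the disjuncts. A conclusion shared by the two cases therefore holds wherever they overlap. Secondly, suppose that we discard from $\alpha$ some worlds that violate conclusions drawn in special cases of $\alpha$. This does not affect the choice of premisses.

**Definition 4.** System **Q** consists of the following rules.

- **Reflexivity:** $\alpha\mid\!\sim\alpha$.
- **Left Logical Equivalence:** if $\vdash\alpha\leftrightarrow\beta$, from $\alpha\mid\!\sim\gamma$ infer $\beta\mid\!\sim\gamma$.
- **Right Weakening:** if $\beta\vdash\gamma$, from $\alpha\mid\!\sim\beta$ infer $\alpha\mid\!\sim\gamma$.
- **And:** from $\alpha\mid\!\sim\beta$ and $\alpha\mid\!\sim\gamma$ infer $\alpha\mid\!\sim\beta\wedge\gamma$.
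- **Overlap:** from $\alpha\mid\!\sim\gamma$ and $\beta\mid\!\sim\gamma$ infer $\alpha\vee\beta\mid\!\sim(\alpha\wedge\beta)\to\gamma$.
- **Restriction:** let $\Delta$ be a finite set of conditionals with
 $$\mathit{ant}(\Delta)\vdash\alpha,\qquad\alpha\wedge\mathit{mat}(\Delta)\vdash\delta,\qquad\delta\vdash\alpha.$$
 From $\Delta$ and either one of $\delta\mid\!\sim\gamma$ and $\alpha\mid\!\sim\delta\to\gamma$, infer the other.

A *Q-relation* is a relation closed under these rules. For any set $\Delta$ of conditionals, $Q(\Delta)$ is the least Q-relation containing $\Delta$. Likewise, $P(\Delta)$ is its closure under system **P**.

**Theorem 5** (*Soundness*). Every theory defines a Q-relation. If the theory has no constraints, this relation also satisfies Or and preserves consistency.

The main result is the converse.

**Theorem 6** (*Representation*). For a relation on $L$, the following are equivalent.

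1. It is a Q-relation.
2. It is defined by a Poole system.
3. It is defined by a theory.

The only new symbols needed in 2 are atoms. If $L$ is finite, the Poole system can be chosen finite.

**Corollary 7** (*Completeness*). Let $L$ be propositional with infinitely many atoms, and let $\Delta$ be finite. A conditional belongs to $Q(\Delta)$ if and only if it holds in every finite Poole system in $L$ in which $\Delta$ holds.

## 4 The semantics for the logic

A model for **Q** lists some worlds in order of preference. It also has one extra world. This world plays no part in the selection, but conclusions drawn at the last position must allow for it.

**Definition 8.** A *scale* is a tuple of worlds $\langle u_1,\dots,u_m;w\rangle$ with $m\ge1$. Put $O_i=\{u_i\}$ for $i<m$, and $O_m=\{u_m,w\}$. Let $r(\alpha)$ be the least $i$ such that $u_i\models\alpha$, or $\infty$ if there is none.

The conditional $\alpha\mid\!\sim\beta$ *holds* in the scale if $r(\alpha)=\infty$, or if every world in $O_{r(\alpha)}$ satisfies $\alpha\to\beta$.

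**Theorem 9.** Let $\Delta$ be finite.

1. If $\Delta$ holds in a scale, so does $Q(\Delta)$.
2. If $(\alpha,\gamma)\notin Q(\Delta)$, then $\Delta$ holds in a scale with $r(\alpha)=m\le|\Delta|+1$ and $w\models\alpha\wedge\neg\gamma$.
3. If $(\alpha,\gamma)\notin P(\Delta)$, there is such a scale with $w=u_m$.

## 5 Determination of the derivable conditionals

The following procedure takes a finite set $\Delta$ and a conditional $(\alpha,\gamma)$. Its loop deals with as many members of $\Delta$ as possible using worlds in which $\alpha$ is false.

```
begin
  m := 1;  Δ_1 := Δ;
  while some world u_m satisfies ¬α ∧ ant(Δ_m) ∧ mat(Δ_m) do
    Δ_{m+1} := { (φ,ψ) ∈ Δ_m | u_m ⊭ φ };
    m := m + 1;
  if there are worlds u_m ⊨ α ∧ mat(Δ_m) and w ⊨ α ∧ ¬γ such that
     w ⊨ φ → ψ for every (φ,ψ) ∈ Δ_m with u_m ⊨ φ
  then return the scale ⟨u_1, ..., u_m; w⟩
  else return "derivable"
end.
```

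**Theorem 10.** The procedure returns "derivable" if and only if $(\alpha,\gamma)\in Q(\Delta)$. In the propositional case it needs at most $|\Delta|+2$ calls to a satisfiability solver, and derivability in **Q** is coNP-complete.

## 6 The canonical theory

To prove Theorem 6, the scales must be combined into one Poole system. Its premisses will depend only on $L$. All information about the conditionals goes into the constraints.

Introduce new atoms $d_\theta$ and $z_{\varphi,\theta}$ for all $\varphi,\theta\in L$. The atom $d_\theta$ is a name for the assumption $\theta$. The atom $z_{\varphi,\theta}$ says that $\theta$ is assumed when the evidence is $\varphi$.

**Definition 11.** Let $\Sigma_0$ consist of all sentences $z_{\varphi,\theta}$, $\neg z_{\varphi,\theta}$ and $d_\theta\wedge\theta$. For a set $\Delta$ of conditionals, let $K(\Delta)$ consist of:

- **(K1)** $d_\top$, and all sentences $d_\theta\wedge\varphi\to z_{\varphi,\theta}$;
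- **(K2)** all sentences $\neg z_{\neg\theta,\theta}$;
- **(K3)** $z_{\alpha,\theta_1}\wedge\dots\wedge z_{\alpha,\theta_k}\to z_{\varphi_1,\theta_1}\vee\dots\vee z_{\varphi_k,\theta_k}$, whenever $k\ge1$ and $\alpha\vdash\varphi_1\vee\dots\vee\varphi_k$;
- **(K4)** $z_{\alpha,\top}\to z_{\alpha,\alpha\to\beta}$, for $(\alpha,\beta)\in\Delta$.

The *canonical theory* of $\Delta$ is the Poole system $\langle\Sigma_0,\emptyset,K(\Delta)\rangle$.

A valuation $g$ of the $z$-atoms is *admissible for* $\alpha$ if it satisfies (K2), (K3), (K4) and $z_{\alpha,\top}$. Let $S(g,\alpha)$ consist of the literals true under $g$ and the premisses $d_\theta\wedge\theta$ with $g\models z_{\alpha,\theta}$.

**Lemma 12.** For consistent $\alpha\in L$, the scenarios of the canonical theory are exactly the sets $S(g,\alpha)$ with $g$ admissible for $\alpha$.

**Theorem 13.** For every set $\Delta$ of conditionals, the canonical theory of $\Delta$ defines $Q(\Delta)$.

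## 7 Some properties of the logic

### 7.1 Cumulative and preferential logics

System **CL** of [10] consists of the first three rules of Definition 4, together with:

- **Cut** and **Cautious Monotonicity:** given $\alpha\mid\!\sim\beta$, each of $\alpha\mid\!\sim\gamma$ and $\alpha\wedge\beta\mid\!\sim\gamma$ yields the other.
- **Loop:** from $\alpha_0\mid\!\sim\alpha_1,\ \dots,\ \alpha_{k-1}\mid\!\sim\alpha_k,\ \alpha_k\mid\!\sim\alpha_0$ infer $\alpha_0\mid\!\sim\alpha_k$.

System **P** has Or in place of Loop, and relations closed under it are called *preferential*. And is derivable in both systems [10].

**Property 14.** The rules of **CL** are derivable in **Q** without Overlap. Adding Or to **Q** gives exactly **P**.

By Example 3, **Q** is weaker than **P**. To separate it from **CL**, let $L$ be finite and identify each sentence with its set of worlds. For a set $E$ of pairs $(x,X)$ with $x\in X$, put

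$$C_E(X)=X\setminus\{x\mid(x,X)\in E\},\qquad R_E=\{(X,Y)\mid C_E(X)\subseteq Y\}.$$

**Example 15.** Let $E=\{(w,\{a,w\}),(w,\{b,w\})\}$, for distinct worlds $a,b,w$. Then $R_E$ satisfies every rule of **Q** except Overlap. So it is closed under **CL**, but no theory defines it.

Restriction has an unbounded number of hypotheses, and this cannot be avoided. A *universal postulate* is a universally quantified Boolean combination of statements $\varphi\mid\!\sim\psi$ and $\varphi\vdash\psi$, where $\varphi,\psi$ are built from sentence variables.

**Theorem 16.** For every $n\ge3$ there is a relation on a finite language that is not a Q-relation, but that agrees with some Q-relation on any $n$ given antecedents. Hence no finite set of universal postulates characterizes the Q-relations on all finite languages.

### 7.2 Constraints and reliability

By Theorem 6, every reliability relation can be eliminated in favour of constraints and new premisses. The next theorem says when the opposite replacement is possible.

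**Theorem 17.** A relation is defined by a theory without constraints if and only if it is preferential and preserves consistency. If $L$ is finite, the theory can be chosen finite and without new symbols.

So the constraints of a theory can be eliminated exactly when its relation satisfies Or and preserves consistency. Unlike the question posed in [15], this statement allows the premisses to be changed.

## 8 Extension to premisses with free variables

The canonical theory of an infinite language is infinite. In practice one writes finitely many formulas, and lets a formula with free variables stand for its ground instances [13, 15]. In this section $L$ is a first order language with a finite signature and without equality. Sentences are identified with their Gödel numbers.

**Definition 18.** A *finite layered theory* consists of finitely many constraints and a finite list of *layers*. Each layer is a finite set of formulas, possibly with free variables. The theory may use equality and finitely many new symbols.

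Its premisses are the ground instances of the formulas in the layers. Earlier layers are more reliable, and premisses in the same layer are incomparable. A sentence occurring in several layers counts only in the first.

Recall that a set of numbers is *arithmetical* if it is first order definable in arithmetic. It is $\Pi^1_1$ if it is definable by one universal set quantifier followed by an arithmetical formula.

**Theorem 19.** A relation $R$ on $L$ is defined by a finite layered theory if and only if:

1. $R$ is a Q-relation;
2. $R$ is $\Pi^1_1$;
3. the set $\{\alpha\mid(\alpha,\bot)\in R\}$ is recursively enumerable;
4. $R$ is contained in an arithmetical Q-relation that has the same conditionals of the form $(\alpha,\bot)$.

It is defined by a finite layered theory without constraints if and only if, in addition, it satisfies Or and preserves consistency.

**Corollary 20.**

1. An arithmetical relation on $L$ is defined by a finite layered theory without constraints if and only if it is preferential and preserves consistency.
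2. Every recursively enumerable Q-relation on $L$ is defined by a Poole system consisting of one formula with a free variable and one constraint.

A relation computed in the limit by a deduction process is arithmetical. So any relation on $L$ that has such a process, satisfies **P** and preserves consistency is an instance of reasoning with finitely many ranked formulas.

## 9 Related work

### 9.1 Poole systems

Constraints and the naming of defaults are due to Poole [13]. His systems correspond to the prerequisite-free part of constrained default logic [5]. Makinson [12] studied their formal properties. Freund and Lehmann [7, Section 7.5] present his result that they are strongly cumulative, for arbitrary sets of evidence. For single sentences this gives the rules of **CL**. Example 15 shows that these rules are not complete.

The closest earlier converse is Freund's [6]. In a finite language, he represents the relations given by a preference order on the set of all worlds by Poole systems *without* constraints. Zhang [16] proves representation theorems for sceptical inference from Reiter-style defaults in information structures. That is a different formalism, in which Cautious Monotonicity can fail.

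### 9.2 Reliability relations

Definition 2, without constraints, is the construction of Brewka [3] and Roos [15]. Theorem 17 and Corollary 20 are converses to Roos's placement of this logic in system **P**. The proofs here use only enumerations, and do not depend on his preference relation between interpretations.

The finite part of Theorem 17 is an application of the decomposition of choice functions into linear orders, due to Aizerman and Malishevski [2]. The short argument is included.

### 9.3 Conditional logic and finite axiomatization

The conditional $\mathit{ant}(\Delta)\mid\!\sim\mathit{mat}(\Delta)$ is Adams's quasi-conjunction [1]. System **P** derives it from $\Delta$. System **Q** need not derive it, but Restriction allows its consequent to be added to the evidence.

The loop in Section 5 is the familiar tolerance procedure for **P** [1, 8], and coNP-completeness for **P** is shown in [11]. The final test on two worlds is what distinguishes **Q**. The passage to finitely many formulas in Section 8 uses a theorem of Kleene [9] and of Craig and Vaught [4].

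## 10 Conclusions

System **Q** is the logic of sceptical reasoning from inconsistent premisses under constraints. It is sound for every reliability relation, and complete already for unordered premisses. Together with Or it becomes **P**. With consistency preservation, **P** describes exactly what a reliability relation achieves alone.

The results have three limitations. Apart from the finite case of Theorem 17, the representations use auxiliary symbols. Infinite sets of evidence and credulous inference are not treated. Finally, Theorem 19 allows several layers. For a single layer its conditions are necessary, but definability has been proved only for recursively enumerable Q-relations.

## Appendix

**Theorem 5** (*Soundness*).

*Proof.* The relation of a theory is the intersection of the relations obtained from its separate enumerations. The rules are preserved by intersections, so fix one enumeration. Write $D_\alpha$ for the resulting scenario, when it exists. We have:

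$(*)$ If $\beta\vdash\alpha$ and $D_\alpha\cup K\cup\{\beta\}$ is consistent, then $D_\beta=D_\alpha$.

This follows by induction along the enumeration. A premiss accepted for $\alpha$ is accepted for $\beta$ by the assumed consistency. A premiss rejected for $\alpha$ is rejected for $\beta$ because $\beta\vdash\alpha$.

The first four rules are immediate.

*Overlap.* If $\alpha\vee\beta$ has no scenario, there is nothing to prove. Otherwise $D_{\alpha\vee\beta}\cup K$ is consistent with a disjunct, say $\alpha$. By $(*)$, $D_{\alpha\vee\beta}=D_\alpha$. This set entails $\alpha\to\gamma$, and hence $(\alpha\wedge\beta)\to\gamma$.

*Restriction.* If $\alpha$ has no scenario, neither has $\delta$, and both conditionals hold. Otherwise let $u\models D_\alpha\cup K\cup\{\alpha\}$. If $(\varphi,\psi)\in\Delta$ and $u\models\varphi$, then $D_\varphi=D_\alpha$ by $(*)$, so $u\models\psi$. Thus $u\models\alpha\wedge\mathit{mat}(\Delta)$, and so $u\models\delta$. By $(*)$, $D_\delta=D_\alpha$. Both conditionals now say that $D_\alpha\vdash\delta\to\gamma$.

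Suppose $K=\emptyset$. Every consistent sentence has a scenario, so consistency is preserved. For Or, let $u\models D_{\alpha\vee\beta}\cup\{\alpha\vee\beta\}$, and say $u\models\alpha$. By $(*)$, $D_{\alpha\vee\beta}=D_\alpha$, so $u\models\gamma$. ∎

**Property 14** (*The systems **CL**, **Q** and **P***).

*Proof.* Let $\alpha\mid\!\sim\beta$. Apply Restriction with $\Delta=\{(\alpha,\beta)\}$ and $\delta=\alpha\wedge\beta$. It makes $\alpha\wedge\beta\mid\!\sim\gamma$ equivalent to $\alpha\mid\!\sim(\alpha\wedge\beta)\to\gamma$. Since $\alpha\mid\!\sim\alpha\wedge\beta$, the latter is equivalent to $\alpha\mid\!\sim\gamma$. This gives Cut and Cautious Monotonicity.

For Loop, let $\Delta$ consist of its hypotheses and put $\alpha=\mathit{ant}(\Delta)$. Then $\alpha\wedge\mathit{mat}(\Delta)\vdash\alpha_i$ for every $i$. Restriction gives $\alpha\mid\!\sim\alpha_i\to\alpha_{i+1}$ for $i<k$. Hence $\alpha\mid\!\sim\alpha_0\to\alpha_k$, and Restriction gives $\alpha_0\mid\!\sim\alpha_k$.

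It remains to derive **Q** in **P**. Overlap follows from Or and Right Weakening. Let $\mathit{ant}(\Delta)\vdash\alpha$ and $(\varphi,\psi)\in\Delta$. Both $\varphi$ and $\alpha\wedge\neg\varphi$ have the consequence $\varphi\to\psi$, so by Or, $\alpha$ has it too. Using And, we obtain:

$(\dagger)$ In **P**, if $\mathit{ant}(\Delta)\vdash\alpha$, then $\Delta$ yields $\alpha\mid\!\sim\mathit{mat}(\Delta)$.

Under the hypotheses of Restriction we therefore have $\alpha\mid\!\sim\delta$. By Cut, Cautious Monotonicity and the first four rules, both conditionals in that rule are then equivalent to $\alpha\mid\!\sim\gamma$. ∎

**Theorems 9 and 10** (*Scales and the procedure*).

*Proof. Step 1: the conditionals holding in a scale form a Q-relation.*

The first four rules are immediate. Overlap holds because $r(\alpha\vee\beta)$ equals $r(\alpha)$ or $r(\beta)$.

For Restriction, the case $r(\alpha)=\infty$ is trivial. Otherwise put $u=u_{r(\alpha)}$. If $(\varphi,\psi)\in\Delta$ and $u\models\varphi$, then $r(\varphi)=r(\alpha)$, so $u\models\psi$. Hence $u\models\delta$ and $r(\delta)=r(\alpha)$. Both conditionals say that $\delta\to\gamma$ is true throughout $O_{r(\alpha)}$.

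*Step 2: a returned scale has the properties listed in Theorem 9(2).*

Each pass through the loop removes a conditional, so $m\le|\Delta|+1$. By construction, $r(\alpha)=m$ and $w\models\alpha\wedge\neg\gamma$.

Let $(\varphi,\psi)\in\Delta$. If it is removed in pass $i$, then $r(\varphi)=i<m$ and $u_i\models\psi$. If it belongs to $\Delta_m$, then $r(\varphi)$ is $m$ or $\infty$. When $r(\varphi)=m$, the final test ensures that both $u_m$ and $w$ satisfy $\varphi\to\psi$. So $\Delta$ holds in the scale.

*Step 3: if $(\alpha,\gamma)\notin Q(\Delta)$, a scale is returned.*

Let $\mid\!\sim$ denote $Q(\Delta)$. At the end of the loop, put

$$\mu=\mathit{mat}(\Delta_m),\qquad\eta=\alpha\vee\mathit{ant}(\Delta_m).$$

Since the loop has stopped, $\eta\wedge\mu\vdash\alpha$.

By And, Right Weakening and compactness, some world $w$ satisfies $\neg\gamma$ and every $\beta$ with $\alpha\mid\!\sim\beta$. By Reflexivity, $w\models\alpha$. Let

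$$F=\{(\varphi,\psi)\in\Delta_m\mid w\models\varphi\wedge\neg\psi\},\qquad\nu=\mathit{ant}(F).$$

Any world satisfying $\alpha\wedge\mu\wedge\neg\nu$ can serve as $u_m$. If $F=\emptyset$, then $w$ itself is such a world.

Suppose that $F\ne\emptyset$ and that there is no such world. Then $\eta\wedge\mu\vdash\nu$. Put

$$\chi=\bigwedge_{(\varphi,\psi)\in F}(\varphi\wedge\neg\psi).$$

For each $(\varphi,\psi)\in F$ we have $\chi\vdash\varphi$ and, by Right Weakening, $\varphi\mid\!\sim\neg\chi$. If $\chi$ entails two sentences $\varphi$ and $\varphi'$, then $(\varphi\wedge\varphi')\to\neg\chi$ is equivalent to $\neg\chi$. Repeated use of Overlap therefore gives $\nu\mid\!\sim\neg\chi$.

Since $\eta\wedge\mu\vdash\nu$ and $\nu\vdash\eta$, Restriction with $\Delta_m$ gives $\eta\mid\!\sim\nu\to\neg\chi$. As $\chi\vdash\nu$, this is equivalent to $\eta\mid\!\sim\neg\chi$. In particular $\eta\mid\!\sim\alpha\to\neg\chi$.

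Since $\eta\wedge\mu\vdash\alpha$ and $\alpha\vdash\eta$, Restriction now gives $\alpha\mid\!\sim\neg\chi$. But $w\models\chi$, which contradicts the choice of $w$.

*Step 4: the preferential case.*

If $(\alpha,\gamma)\notin P(\Delta)$, choose $w$ as in Step 3, with $\mid\!\sim$ denoting $P(\Delta)$. By $(\dagger)$, $\eta\mid\!\sim\mu$. Right Weakening and Restriction give $\alpha\mid\!\sim\mu$. So $F=\emptyset$, and we can take $u_m=w$.

*Step 5: complexity.*

The loop makes at most $|\Delta|+1$ calls. The final test is one call, on two copies of the atoms. By Steps 1–3, a scale of polynomial size certifies non-derivability, so the problem is in coNP. It is coNP-hard because $(\top,\gamma)\in Q(\emptyset)$ exactly when $\gamma$ is valid. ∎

**Lemma 12** (*The canonical scenarios*).

*Proof.* Let $g$ be admissible for $\alpha$, and put $\Theta=\{\theta\mid g\models z_{\alpha,\theta}\}$. Then $\top\in\Theta$. Consider

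$$\{\alpha\}\cup\{\neg\varphi\mid g\not\models z_{\varphi,\theta}\text{ for some }\theta\in\Theta\}.$$

If this set were inconsistent, then $\alpha\vdash\varphi_1\vee\dots\vee\varphi_k$ for some of these $\varphi$. Here $k\ge1$, since $\alpha$ is consistent. This contradicts (K3). So the set has a model $u$. By (K2), $u\models\theta$ for every $\theta\in\Theta$.

Extend $u$ by $g$, and make $d_\theta$ true exactly for $\theta\in\Theta$. The choice of $u$ ensures (K1). Hence $S(g,\alpha)$ is consistent with $K(\Delta)\cup\{\alpha\}$.

Conversely, let $S\subseteq\Sigma_0$ be consistent with $K(\Delta)\cup\{\alpha\}$, and read $g$ from a common model. By (K1), $g$ is admissible for $\alpha$ and $S\subseteq S(g,\alpha)$.

Different valuations give incomparable sets of literals. So the sets $S(g,\alpha)$ are exactly the maximal ones. ∎

**Theorem 13** (*The canonical theory defines $Q(\Delta)$*).

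*Proof.* Let $(\alpha,\beta)\in\Delta$. By Lemma 12 and (K4), each scenario for $\alpha$ contains $d_{\alpha\to\beta}\wedge(\alpha\to\beta)$. So the defined relation contains $\Delta$. By Theorem 5 it contains $Q(\Delta)$.

Now let $(\alpha,\gamma)\notin Q(\Delta)$. Let $\Gamma$ consist of (K2), (K3), (K4) and

$$\alpha,\qquad\neg\gamma,\qquad z_{\alpha,\top},\qquad z_{\alpha,\theta}\to\theta\quad(\theta\in L).$$

A finite subset of $\Gamma$ contains (K4) only for a finite set $\Delta'\subseteq\Delta$. Take a scale for $\Delta'$ and $(\alpha,\gamma)$ from Theorem 9(2). Make $z_{\varphi,\theta}$ true exactly when

$$r(\varphi)<\infty\ \text{ and }\ \theta\text{ is true throughout }O_1\cup\dots\cup O_{r(\varphi)}.$$

This valuation, together with the world $w$ of the scale, satisfies the finite subset:

- (K2) holds because, when $r(\neg\theta)<\infty$, the world $u_{r(\neg\theta)}$ falsifies $\theta$.
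- (K3) holds because a sentence of finite rank that entails a disjunction has rank at least that of one of the disjuncts.
- (K4) holds for $(\varphi,\psi)\in\Delta'$. If $r(\varphi)<\infty$ and $i<r(\varphi)$, then $O_i=\{u_i\}$ and $u_i\not\models\varphi$. The worlds in $O_{r(\varphi)}$ satisfy $\varphi\to\psi$ because the conditional holds in the scale.
- The remaining sentences hold because $r(\alpha)=m$, $w\in O_m$ and $w\models\alpha\wedge\neg\gamma$.

By compactness, $\Gamma$ has a model. Its valuation $g$ of the $z$-atoms is admissible for $\alpha$. Making every $d_\theta$ true turns it into a model of $S(g,\alpha)\cup\{\alpha,\neg\gamma\}$. By Lemma 12, $S(g,\alpha)$ is a scenario. So $(\alpha,\gamma)$ is not in the defined relation. ∎

**Theorem 6 and Corollary 7** (*Representation and completeness*).

*Proof.* Theorem 13 gives 1 ⇒ 2, the implication 2 ⇒ 3 is trivial, and Theorem 5 gives 3 ⇒ 1.

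If $L$ is finite, index the new atoms by equivalence classes of sentences. The proofs are unaffected, because the valuation obtained from a scale depends only on those classes. Up to equivalence, there are then finitely many premisses and constraints.

In Corollary 7, one direction is Theorem 5. For the other, apply Theorem 13 to the finite language generated by the atoms of $\Delta$ and of the given conditional. Take the new atoms from the unused atoms of $L$. ∎

**Example 15 and Theorem 16** (*Independence*).

*Proof.* Every $R_E$ satisfies the first four rules. Overlap amounts to

$$C_E(X\cup Y)\cap X\cap Y\subseteq C_E(X)\cup C_E(Y).$$

In an application of Restriction, write $X$ for $\alpha$ and $Y$ for $\delta$. Each $x\in X\setminus Y$ falsifies a conjunct of $\mathit{mat}(\Delta)$. Therefore:

$(\ddagger)$ For each $x\in X\setminus Y$ there is a pair $(x,B)\in E$ with $B\subseteq X$.

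The rule requires $C_E(Y)=C_E(X)\cap Y$, which is trivial if $Y=X$.

In Example 15, $(\ddagger)$ leaves only the case $Y=X\setminus\{w\}$, and then both sides equal $Y$. Overlap fails for $\{a,w\}$ and $\{b,w\}$.

For Theorem 16, take distinct worlds $w,a_1,\dots,a_n,b_1,\dots,b_n$, with indices modulo $n$. Put

$$B_i=\{a_i,a_{i+1},b_i\},\qquad N=\{w,b_1,\dots,b_n\}.$$

Let $E^*$ consist of $(w,N)$ and the $n$ pairs $(a_i,B_i)$. Let $X$ consist of all these worlds. Restriction, applied to the conditionals $B_i\mid\!\sim B_i\setminus\{a_i\}$, requires $C_{E^*}(N)=C_{E^*}(X)\cap N$. Only the right side contains $w$. So $R_{E^*}$ is not a Q-relation.

Now let $E$ be a proper subset of $E^*$. We show that $R_E$ is a Q-relation. Overlap holds because each world is the first component of at most one pair.

For Restriction, let $Y\subsetneq X$ satisfy $(\ddagger)$. Call a set *listed* if it is the second component of a pair in $E$. No listed set contains another.

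If $X$ is listed, then $Y=C_E(X)$ and $Y$ is not listed, so the required equation holds. It also holds if neither set is listed. The remaining case, in which $Y$ is listed, is impossible. Indeed, by $(\ddagger)$, every $b_j$ in $X$ lies in $Y$, and:

- If $Y=B_i$, take $x\in X\setminus Y$. Its listed set is $N$ or some $B_j$ with $j\ne i$. So $X$ contains some $b_j$ with $j\ne i$, a contradiction.
- If $Y=N$, then $X\setminus Y$ contains some $a_i$. By $(\ddagger)$, $(a_i,B_i)\in E$ and $a_{i+1}\in X\setminus Y$. Going round the cycle gives $E=E^*$, a contradiction.

Given $n$ antecedents, let $E$ consist of the pairs in $E^*$ whose second component is among them. Since $E^*$ has $n+1$ members, $R_E$ is a Q-relation. It agrees with $R_{E^*}$ on those antecedents.

Consequently, a universal postulate that mentions at most $n$ conditionals and holds for all Q-relations also holds for $R_{E^*}$. ∎

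**Theorem 17** (*Theories without constraints*).

*Proof.* Necessity follows from Theorem 5 and Property 14. Let $R$ be preferential and preserve consistency.

*The general case.* Take $K(R)$ as a first layer of premisses and $\Sigma_0$ as a second layer. By Theorem 13, $K(R)$ is consistent with every consistent $\alpha\in L$. So the scenarios are the sets $K(R)\cup S(g,\alpha)$, and the defined relation contains $R$.

Let $(\alpha,\gamma)\notin R$. Enlarge the set $\Gamma$ from the proof of Theorem 13 by (K1) and all sentences $d_\theta\leftrightarrow z_{\alpha,\theta}$. To satisfy a finite subset, use a scale with $w=u_m$, given by Theorem 9(3). Valuate the $z$-atoms as before, and make $d_\theta$ true exactly when all of $u_1,\dots,u_m$ satisfy $\theta$.

If $d_\theta$ is true and $w\models\varphi$, then $r(\varphi)\le m$, so $z_{\varphi,\theta}$ is true. Hence (K1) holds as well. By compactness, the enlarged set has a model. This model satisfies $K(R)\cup S(g,\alpha)\cup\{\alpha,\neg\gamma\}$, where $g$ is its valuation of the $z$-atoms. So the defined relation is $R$.

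*The finite case.* Identify sentences with sets of worlds. Let $C(X)$ be the least $Y$ with $(X,Y)\in R$. It is a subset of $X$, and is non-empty when $X$ is. If $Y\subseteq X$, applying Or to $Y$ and $X\setminus Y$ gives $C(X)\cap Y\subseteq C(Y)$.

Call a list $v_1,\dots,v_t$ of all worlds *good* if $v_i\in C(\{v_i,\dots,v_t\})$ for every $i$. By the last inclusion, the first member of $Y$ in a good list belongs to $C(Y)$.

Conversely, let $v\in C(Y)$. Build a good list, choosing from $C(X)\setminus Y$ for as long as possible, where $X$ is the set of remaining worlds. When this stops, $C(X)\subseteq Y\subseteq X$. By Cut and Cautious Monotonicity, $C(X)=C(Y)$. Choose $v$ next and complete the list. Then $v$ is the first member of $Y$ in it.

For each good list, take a chain of premisses describing its worlds completely, in order of decreasing reliability. Use syntactically different copies in different chains, and leave the chains incomparable.

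For evidence $Y$, the first premiss accepted describes the first member of $Y$ in its chain. All premisses accepted later describe the same world. Any chain can be enumerated first. So the worlds selected by the scenarios are exactly those of $C(Y)$. ∎

**Theorem 19** (*Finite layered theories*).

*Proof. Necessity.* Condition 1, and the additional conditions for theories without constraints, follow from Theorem 5.

A set $D$ is a scenario for $\alpha$ exactly when, for each $j$, its part in the first $j$ layers is a maximal subset of those layers consistent with $K\cup\{\alpha\}$. This is arithmetical in $D$, which gives condition 2. Condition 3 holds because $(\alpha,\bot)\in R$ exactly when $K\vdash\neg\alpha$.

For condition 4, order each layer by Gödel numbers. The resulting theory has at most one scenario for each $\alpha$. Its part in the first $j$ layers is computable from the $j$-th Turing jump, uniformly in $\alpha$. So this theory defines an arithmetical Q-relation. That relation contains $R$ and has the same conditionals $(\alpha,\bot)$.

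*Sufficiency.* Let $R'$ be the relation given by condition 4. Identify conditionals with natural numbers by a recursive bijection. We use two standard normal forms [14].

Since $R'$ is arithmetical, there are $k\ge1$ and sets $A_0,\dots,A_k$ such that $A_0$ is recursive, $A_k=R'$, and

$$A_j=\{e\mid\langle e,n\rangle\notin A_{j-1}\text{ for all }n\}\qquad(1\le j\le k).$$

Since $R$ is $\Pi^1_1$, there is a recursive predicate $T$ such that $c\notin R$ exactly when $c$ has a *witness*. A witness for $c$ is an infinite binary sequence that has, for every $n$, a finite prefix $s$ with $T(c,n,s)$.

*Step 1: a recursively enumerable theory.*

Take the following layers, in this order:

- for each $j=1,\dots,k$, a layer of new atoms $h_{j,e}$;
- a layer of new atoms $x_{c,i,b}$, with $b\in\{0,1\}$;
- a layer of new atoms $t_{c,n}$;
- the layer $\Sigma_0$.

Call the $h$-, $x$- and $t$-atoms *control atoms*. Let $K^*$ consist of:

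- **(a)** $\neg h_{1,e}$ whenever $\langle e,n\rangle\in A_0$, and all $\neg(h_{j,e}\wedge h_{j-1,\langle e,n\rangle})$ for $2\le j\le k$;
- **(b)** all $\neg(x_{c,i,0}\wedge x_{c,i,1})$;
- **(c)** $\neg\bigl(t_{c,n}\wedge\bigwedge_{i<|s|}x_{c,i,s(i)}\bigr)$ whenever $T(c,n,s)$;
- **(d)** (K1), (K2), (K3), and $\neg\alpha$ for each $(\alpha,\bot)\in R$;
- **(e)** $h_{k,c}\wedge t_{c,n}\to(z_{\alpha,\top}\to z_{\alpha,\alpha\to\beta})$ for each $c=(\alpha,\beta)$ and each $n$.

By condition 3, $K^*$ is recursively enumerable. By Theorem 13, $K(R)$ entails (d).

If $(\alpha,\bot)\in R$, there is no scenario for $\alpha$, as required. Suppose $(\alpha,\bot)\notin R$. Then $(\alpha,\bot)\notin R'$, so $K(R')\cup\{\alpha\}$ has a model, again by Theorem 13.

Let $B$ be a set of control atoms consistent with (a)–(c), containing $h_{k,c}$ only for $c\in R'$. Extend that model by making exactly the control atoms in $B$ true. The result satisfies $B\cup K^*\cup\{\alpha\}$. It follows, by induction along any enumeration, that only (a)–(c) decide which control atoms are accepted:

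- The atom $h_{j,e}$ is accepted exactly when $e\in A_j$.
- The accepted $x$-atoms describe one binary sequence $X_c$ for each $c$. Every family $X=(X_c)_c$ arises from some enumeration.
- Some $t_{c,n}$ is accepted exactly when $X_c$ is not a witness for $c$.

Let $B$ now be the set of accepted control atoms, and put

$$\Delta_X=\{c\in R'\mid X_c\text{ is not a witness for }c\}.$$

Then $R\subseteq\Delta_X$ for every $X$. Choosing a witness for every $c\notin R$ gives $\Delta_X=R$.

The set $B\cup K^*$ entails $K(\Delta_X)$. Conversely, every model of $K(\Delta_X)$ extends to a model of $B\cup K^*$, by making all other control atoms false. So the last layer contributes exactly the scenarios of the canonical theory of $\Delta_X$. The atoms in $B$ add no conclusions in $L$. By Theorem 13, the defined relation is

$$\bigcap_X Q(\Delta_X)=R.$$

Suppose that $R$ also satisfies Or and preserves consistency. Use $K^*$ as an additional first layer, and have no constraints. This layer is accepted in full for every consistent $\alpha$. The conclusions in $L$ of a scenario are now those of $K(\Delta_X)\cup S(g,\alpha)\cup\{\alpha\}$. They always include the conclusions prescribed by $R$. For $\Delta_X=R$, the proof of Theorem 17 shows that no other conclusion holds in all scenarios. So this theory also defines $R$.

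*Step 2: finitely many formulas.*

We use the following theorem [4, 9]: a recursively enumerable set of first order sentences in a finite signature, with only infinite models, has a conservative extension axiomatized by one sentence with finitely many additional predicate symbols.

Add a constant $0$, a unary function symbol giving numerals $\bar n$, and a unary predicate $Z$. Number all the new atoms recursively, and replace the $n$-th by $Z(\bar n)$. Enumerate the $j$-th of the $k+3$ layers listed in Step 1 recursively as $\sigma_{j,0},\sigma_{j,1},\dots$, and add a unary predicate $P_j$. Let $F$ consist of:

- $t\ne t'$ for distinct ground terms $t,t'$;
- $P_j(\bar n)\leftrightarrow\sigma_{j,n}$ for all $j$ and $n$;
- $P_j(t)$ for all $j$ and all ground terms $t$ that are not numerals.

This set is recursively enumerable and has only infinite models.

Moreover, $F$ places no restriction on the sentences of $L$ or on the replaced atoms. To see this, take any world and interpret the two new term symbols arbitrarily. Form the term algebra generated by its elements, and pull the predicates back along the evaluation map. Sentences without equality keep their truth values, and distinct ground terms now denote distinct elements. So the atoms $Z(\bar n)$ can be valuated arbitrarily, after which the $P_j$ can be interpreted as $F$ requires.

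Let $\rho$ be a sentence axiomatizing a conservative extension of $F$. Let $\kappa$ be one axiomatizing a conservative extension of $\{\rho\}\cup K^*$. Neither adds ground terms. Take the constraint $\kappa$ and the layers

$$\{\rho\},\ \{P_1(x)\},\ \dots,\ \{P_{k+3}(x)\}.$$

Every scenario contains $\rho$ and all instances at terms other than numerals. By conservativity, a set of instances $P_j(\bar n)$ is consistent with $\kappa$ and $\alpha$ exactly when the corresponding premisses $\sigma_{j,n}$ are consistent with $K^*$ and $\alpha$. Together with $\rho$ and $\alpha$, these instances have the same consequences in $L$ as those premisses have together with $\alpha$. So the finite layered theory defines $R$.

For the version without constraints, replace the first layer by $\{\kappa\}$ and drop the constraint. ∎

**Corollary 20** (*Arithmetical and recursively enumerable relations*).

*Proof.* In part 1, necessity follows from Theorem 5 and Property 14. For sufficiency, apply Theorem 19 with $R'=R$. Condition 3 holds because $(\alpha,\bot)\in R$ exactly when $\alpha$ is inconsistent.

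In part 2, $K(R)$ is itself recursively enumerable, so no control atoms are needed. Apply Step 2 above to the single layer $\Sigma_0$ with the constraints $K(R)$. Take the formula $\rho\wedge P_1(x)$ and the constraint $\kappa$. Every scenario is non-empty and therefore entails $\rho$. By Theorem 13, this Poole system defines $R$. ∎
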